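\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Ball}{\mathbb B}
\newcommand{\fd}{\widehat\nabla}

\begin{document}
\title{Optimal Query Complexity of Nonconvex Zeroth-Order\\
Distributed Optimization under General Heterogeneity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many function values $N$ agents need to optimize the average of
their objectives on $\R^d$. For smooth local objectives, Mu, Tang, Song and Li
obtained $\mathcal O(d/\epsilon)$ queries per agent, and
$\mathcal O(d\kappa\ln(1/\epsilon))$ under gradient dominance. We require only
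the average to be smooth, and let the deviations of the local gradients from
the global gradient have an arbitrary concave modulus of continuity. A
multilevel gradient estimator and a new lower bound determine the complexity of
finding a stationary point within a factor $\mathcal O(\ln^2(2N))$ for every
modulus, and within a constant for every H\"older exponent other than $1/2$.
The dependence on $N$ changes form at this exponent. Under gradient dominance
and a Lipschitz modulus, we determine the complexity within a universal
constant. The lower bounds hold for all randomized algorithms with exact
function values, already in logarithmic dimension. They also yield the optimal
trade-off between the number of rounds and the sampling cost per round.
\end{abstract}

\section{Introduction}
Suppose that $N$ agents on a connected network wish to minimize
\[
f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad x\in\R^d,
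\]
where agent $i$ can evaluate $f_i$ but cannot differentiate it. Let $f$ be
$L$-smooth with initial gap at most $\Delta$. When the goal is
$\E\|\nabla f(\hat x)\|^2\le\epsilon$, we write $K=L\Delta/\epsilon$. When $f$
is $\mu$-gradient dominated and the goal is $\E f(\hat x)-\inf f\le\epsilon$,
we write $\kappa=L/\mu$ and $\ell=\ln(\Delta/\epsilon)$.

Tang, Zhang and Li~\cite{tang} observed a tension in this problem between fast
convergence and cheap gradient estimates. Mu, Tang, Song and Li~\cite{mu}
addressed it by combining gradient tracking with a variance-reduced estimator,
VR-GE. When every $f_i$ is $L$-smooth, their method makes $\Theta(1)$ queries
per iteration on average. Its totals per agent are $\mathcal O(dK)$ and
$\mathcal O(d\kappa\ell)$, up to network and initialization factors. Zhang and
Tang~\cite{zivr} later obtained constant cost without full refreshes for
strongly convex composite problems.

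The bounds of~\cite{mu} do not improve with more agents or with more similar
objectives. First-order finite-sum methods benefit from both. Recursive
estimators~\cite{sarah,spider,page} save a factor $\sqrt N$, also over
networks~\cite{luo,bai}, and save more when the local Hessians are
close~\cite{perm,tyurin}. Finite differences transfer these bounds to function
values at a cost of a factor $d$~\cite{spider,ji}. All these analyses use
Lipschitz continuity of the local gradients, at least in mean square.

The known lower bounds capture the roles of $N$ and $d$ separately. Peng, Tang
and Jia~\cite{peng} determined the gradient complexity of smooth finite sums in
sufficiently high dimension, with and without gradient dominance,
following~\cite{carmon,yue,bai}. For a single function, Xia and Yuan~\cite{xia}
proved that $\Omega(dK)$ exact values are necessary when $d\gtrsim K\ln K$.
Lower bounds for stationarity are also known in fixed dimension~\cite{ou,zls}
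and for parallel queries in high dimension~\cite{adaptive}.

\begin{table}[t]
\centering\footnotesize
\caption{Queries per agent. The quantities $\omega$, $A$ and $\Lambda$ are
defined in Assumption~\ref{a1}, \eqref{holder} and Theorem~\ref{t2}.}
\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{llll}
\toprule
& setting & smooth nonconvex & gradient dominated\\
\midrule
VR-GE~\cite{mu} & smooth $f_i$ & $\mathcal O(dK)$ & $\mathcal O(d\kappa\ell)$\\
\cite{page,peng} (gradient queries) & smooth $f_i$ &
$\Theta\big(1+\frac K{\sqrt N}\big)$ &
$\Theta\big(1+\frac{\ell}{\ln(1+\sqrt N/\kappa)}\big)$\\
\cite{xia} & $N=1$ & $\Omega(dK)$ & --\\
\midrule
this paper & $\omega(r)=\delta r$ &
$\Theta\big(d+\frac{dK}N+dK\min\{1,\frac{\delta}{L\sqrt N}\}\big)$ &
$\Theta\big(d+\frac{d\kappa\ell}N+d\ell\min\{\kappa,\frac1\Lambda\}\big)$\\
this paper & $\omega(r)=Hr^\nu$, $\nu\ne\frac12$ &
$\Theta_\nu\big(d+\frac{dK}N+dKA^{1/\max\{1,2\nu\}}\big)$ & --\\
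\bottomrule
\end{tabular}
\end{table}

In this paper we strengthen both theorems of~\cite{mu}; see Table~\ref{tab}.
For stationarity, we remove the smoothness assumption on the local objectives
and express the complexity through a modulus of heterogeneity. Under gradient
dominance, we find the optimal joint dependence on $d$, $N$, $\kappa$,
$\epsilon$ and the Lipschitz constant of the heterogeneity. For Lipschitz
moduli, our upper bounds are those one expects from applying finite differences
to~\cite{tyurin,peng}. To our knowledge, the upper bounds for other moduli and
the lower bounds in terms of heterogeneity are new.

Several ingredients have precedents. Our estimator uses the multilevel
principle of parametric integration~\cite{heinrich}, where a similar smoothness
threshold occurs. It is related to nested and tree-based variance
reduction~\cite{snvrg,asi}, and assigns coordinates in the manner of
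permutation compressors~\cite{perm}. Normalized steps come from~\cite{spider}.
In the lower bound, a hidden vector is spread over all components as
in~\cite{peng}, and function values are reduced to linear measurements as
in~\cite{xia}. Hidden descent paths go back to~\cite{vavasis}, and a different
multiscale version appears in~\cite{ou}.

\medskip
\noindent\textbf{Notations:} We write $[n]=\{1,\dots,n\}$ and
$a_+=\max\{a,0\}$. The closed Euclidean ball is $\Ball(c,r)$. The scalars
$c,C>0$ are universal constants that may change between occurrences. Hessian
bounds for functions with locally Lipschitz gradients hold almost everywhere.

\section{Formulation and Preliminaries}
\subsection{Problem Formulation}
The agents exchange messages along the edges of a connected undirected graph.
A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on
$[0,\infty)$ that vanishes exactly at $0$.

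\begin{assumption}\label{a1}
The average $f$ is $L$-smooth, and $f(0)-f^*\le\Delta$, where $f^*=\inf f$.
Each $f_i$ is differentiable, and for a modulus $\omega$ and all $x,x'$,
\[
\|\nabla(f_i-f)(x)-\nabla(f_i-f)(x')\|\le\omega(\|x-x'\|).
\]
\end{assumption}

\begin{assumption}\label{a2}
Assumption~\ref{a1} holds with $\omega(r)=\delta r$, and $f$ is $\mu$-gradient
dominated: $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

If every $f_i$ is $L$-smooth, as in~\cite{mu}, one can take $\omega(r)=2Lr$.
Neither assumption bounds $\|\nabla f_i-\nabla f\|$.

In our lower bounds communication is free. An algorithm chooses queries $(i,x)$
by Borel rules from a random seed and all earlier answers. It receives $f_i(x)$
exactly and may output any point $\hat x$. Its number of \emph{queries per
agent} is the worst-case expected total divided by $N$. In a \emph{round with
cap $q$}, each agent evaluates at most $q$ points, all chosen before any answer
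of that round is seen.

\subsection{Preliminaries on Gradient Estimation}
For a radius $u>0$, the $2d$-point estimator of $\nabla\varphi(x)$ has
coordinates
\[
[\fd\varphi(x)]_l=\frac{\varphi(x+ue_l)-\varphi(x-ue_l)}{2u}
=\frac1{2u}\int_{-u}^u\partial_l\varphi(x+se_l)\,ds .
\]
Under Assumption~\ref{a1}, the integral form gives
\begin{equation}\label{bias}
\|\fd f-\nabla f\|\le\sqrt d\,Lu,\qquad
\|\fd(f_i-f)-\nabla(f_i-f)\|\le\sqrt d\,\omega(u).
\end{equation}

\section{Our Algorithm}
Fix a sample size $n\in[N]$. Arrange the agents on a cycle in uniformly random
order. Going around the cycle, let $I_1$ be the first $n$ agents, $I_2$ the
next $n$, and so on up to $I_d$. Define
\[
[\mathcal D_n(x,x')]_l=\frac1n\sum_{i\in I_l}[\fd f_i(x)-\fd f_i(x')]_l .
\]
Every coordinate receives exactly $n$ agents, so the common part $f$ of the
objectives contributes no variance. Each agent makes at most
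$4\lceil nd/N\rceil$ queries, and $4nd/N$ in expectation.

\begin{algorithm}[h]
\caption{Distributed Descent with a Multilevel Gradient Estimator}\label{alg}
Set $x^0=0$. For $k=0,1,\dots$:
\begin{enumerate}
\item If $M$ divides $k$, take the snapshot $g^k=\frac1N\sum_i\fd f_i(x^k)$.
\item Otherwise, with fresh randomness, set
$g^k=g^{\pi(k)}+\mathcal D_{n_k}(x^k,x^{\pi(k)})$.
\item Set $x^{k+1}=x^k-\alpha_kg^k$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg} attaches each estimate to an earlier one, its parent
$\pi(k)<k$. The choice $\pi(k)=k-1$ gives the usual recursion. For a rough
modulus, many short increments accumulate more variance than one long
increment, so we will also use increments of all dyadic lengths.

The agents share a random seed and form each sum on a breadth-first spanning
tree. An iteration takes a number of communication steps at most twice the
diameter, and all agents hold the same iterate.

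\section{Convergence Results}
The effect of heterogeneity on stationarity is measured by
\begin{equation}\label{xi}
\Xi=\max_{h\ge1}\ \frac1h\min\Big\{1,\
\frac{\omega(h\sqrt\epsilon/L)^2}{N\epsilon}\Big\}\in(0,1].
\end{equation}

\begin{theorem}\label{t1}
Under Assumption~\ref{a1}, let $K\ge400$ and consider the goal
$\E\|\nabla f(\hat x)\|^2\le\epsilon$.
\begin{enumerate}
\item[(i)] With the parameters and output rule of Section~\ref{p1},
Algorithm~\ref{alg} reaches the goal in $\mathcal O(K)$ iterations and
\[
\mathcal O\big(d+dK/N+\gamma\,dK\,\Xi\big)
\]
queries per agent. One may take $\gamma=(\log_2N)^2$ for every modulus, and
$\gamma=(2\nu-1)^{-2}$ for $\omega(r)=Hr^\nu$ with
$\nu\in(0,1]\setminus\{1/2\}$.
\item[(ii)] If $d\ge C\ln(NK)$, every algorithm that reaches the goal on all
instances needs $\Omega(d+dK/N+dK\,\Xi)$ queries per agent.
\end{enumerate}
\end{theorem}

For $\omega(r)=Hr^\nu$, evaluating \eqref{xi} gives
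\begin{equation}\label{holder}
\Xi=A^{1/\max\{1,2\nu\}},\qquad
A=\min\Big\{1,\frac{H^2}{NL^{2\nu}\epsilon^{1-\nu}}\Big\}.
\end{equation}
Once $A<1$, the heterogeneity term therefore decays as $N^{-1/(2\nu)}$ for
$\nu>1/2$ and as $N^{-1}$ for $\nu<1/2$. No iteration costs more than $4d$
queries per agent, so the bound $\mathcal O(dK)$ of~\cite{mu} survives for
every modulus.

\begin{theorem}\label{t2}
Under Assumption~\ref{a2}, let $\kappa\ge2$ and $\epsilon\le\Delta/400$, and
consider the goal $\E f(\hat x)-f^*\le\epsilon$. Put
\[
\Lambda=\ln\Big(1+\frac{\mu\sqrt N}{\delta}\Big),\qquad
Q=d+\frac{d\kappa\ell}N+d\ell\min\Big\{\kappa,\frac1\Lambda\Big\}.
\]
\begin{enumerate}
\item[(i)] With the parameters of Section~\ref{p2}, Algorithm~\ref{alg} reaches
the goal in $\mathcal O(\kappa\ell)$ iterations and $\mathcal O(Q)$ queries per
agent.
\item[(ii)] If $d\ge C\ln(N\kappa)$, every algorithm that reaches the goal on
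all instances needs $\Omega(Q)$ queries per agent.
\end{enumerate}
\end{theorem}

The dimension condition in Theorem~\ref{t2} does not involve $\epsilon$. The
next statement quantifies the trade-off discussed in~\cite{tang,mu}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{t2}, if $d\ge C\ln(N\kappa q)$, the optimal
expected number of rounds with cap $q$ is $\Theta(\kappa\ell+Q/q)$. In the
setting of Theorem~\ref{t1}, if $d\ge C\ln(NKq)$, it equals
$K+(d+dK/N+dK\Xi)/q$ within a factor $\mathcal O(1+\gamma)$.
\end{corollary}

We make two comparisons with~\cite{mu}.

1) The class with $L$-smooth local objectives contains our class with constants
$(L/2,\ \delta=L/2)$ and lies in our class with constants $(L,\ \delta=2L)$.
Hence, under the assumptions of~\cite[Theorem~2]{mu}, the optimal count is
\[
\Theta\Big(d+\frac{d\ln(\Delta/\epsilon)}{\ln(1+\sqrt N/\kappa)}\Big)
\qquad\text{for }\kappa\ge4,\quad d\ge C\ln(N\kappa),\quad
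\epsilon\le\Delta/400 .
\]

2) Let $W$ be the mixing matrix of~\cite{mu} and
$\sigma=\|W-\mathbf 1\mathbf 1^T/N\|_2$. At constant sampling cost, their
stationarity bound calls for at least order $dK/(1-\sigma)^2$ communication
steps. Entries of $W^k$ are within $\sigma^k$ of $1/N$, so the diameter is at
most $1+\ln N/(1-\sigma)$. Our method thus uses
$\mathcal O(K\ln(2N)/(1-\sigma))$ steps. On the other hand, their method needs
neither a spanning tree nor a shared seed.

\section{Theoretical Analysis}
\subsection{Bounding the Variance of the Estimator}
\begin{lemma}\label{var}
Let $e^k=g^k-\fd f(x^k)$. At a snapshot, $e^k=0$. Otherwise
\[
\E\|e^k\|^2\le\E\|e^{\pi(k)}\|^2+\frac{\mathbf 1\{n_k<N\}}{n_k}\,
\E\big(\omega(\|x^k-x^{\pi(k)}\|)+2\sqrt d\,\omega(u)\big)^2 .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{avar}.\end{proof}

\subsection{Hard Instances}
Let $m=d-1$. Given $G\in[N]$, split the agents into $G$ groups of sizes
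$N_g\ge N/(2G)$. A \emph{secret} is a tuple
$z^k=(z^k_1,\dots,z^k_G)\in(\R^m)^G$. Its \emph{key}, and the \emph{share} of
an agent $i$ in group $g$, are
\[
v^k=\frac1{\sqrt G}\sum_g z^k_g,\qquad v^k_i=\frac{N}{N_g\sqrt G}\,z^k_g .
\]
The shares average to the key. A secret is \emph{admissible} if $\|v^k\|\le2$
and $\|z^k_g\|\le2$ for all $g$. In that case $\|v^k_i-v^k\|\le6\sqrt G$.

\begin{definition}
Split $[SB]$ into $S$ consecutive \emph{epochs} of length $B$. An
\emph{$(S,B,G)$-chain of level $\lambda$} is a Borel family of instances,
indexed by admissible secrets $z^1,\dots,z^{SB}$, with the following property.
Each pair $(k,x)$ determines an index $k'\ge k$ in the epoch of $k$. There are
a vector $a$ depending only on $k,x,z^1,\dots,z^{k'-1}$, and scalars $\phi_i$
and a vector $\psi$ depending only on $k,x,z^1,\dots,z^{k-1}$, all Borel, such
that $\|v^{k'}-a\|>1/2$ implies
\begin{equation}\label{miss}
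f_i(x)=\phi_i+\langle\psi,v^k_i\rangle\quad\text{for all }i,
\qquad f(x)-f^*\ge\lambda .
\end{equation}
When $\|v^{k'}-a\|>1/2$, we say that $x$ \emph{misses at $k$}.
\end{definition}

The first lemma converts the length of a chain into a cost.

\begin{lemma}\label{chain}
Suppose an algorithm has $\Pr(f(\hat x)-f^*\ge\lambda)\le1/4$ on every instance
of such a chain. If $d\ge C\ln(2NB)$, it needs $SBGm/(16N)$ queries per agent.
If it works in rounds with cap $q$ and $d\ge C\ln(2NBq)$, it needs $SB/4$
rounds in expectation on some instance.
\end{lemma}
\begin{proof}See Appendix~\ref{achain}.\end{proof}

The next two lemmas supply chains for arbitrary $\mu,\Delta>0$, $S\ge1$ and
$G\in[N]$. In both, $f$ is $\mu$-gradient dominated, $f(0)-f^*\le\Delta$, every
$f_i-f$ is $\mu b\sqrt G$-smooth, and $f_i=f$ if $G=1$.

\begin{lemma}\label{short}
There is a universal $\theta_0\in(0,1/10]$ such that, for $0<b\le1$, such a
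chain exists with $B=1$ and level $\Delta(\theta_0b)^{2(S-1)}/50$. Its averages
are $2\mu$-smooth. If $S=1$, every $f_i-f$ is linear.
\end{lemma}
\begin{proof}See Appendix~\ref{ashort}.\end{proof}

\begin{lemma}\label{long}
There is a universal $C_*\ge1$ such that, for $b\ge C_*$, such a chain exists
with $b/C_*\le B\le b$ and level $100^{-S}\Delta$. Its averages are
$\mu b$-smooth, and $\|\nabla(f_i-f)\|\le C_*\sqrt{G\mu\Delta}$ everywhere.
\end{lemma}
\begin{proof}See Appendix~\ref{along}.\end{proof}

\subsection{Proof of Theorem~\ref{t1}}\label{p1}
\emph{Upper bound.} Let $M=2^J$ be the largest power of two not exceeding
$\min\{N,1/\Xi\}$, and put
\[
a_j=\omega(2^j\sqrt\epsilon/L)^2/\epsilon,\qquad
\Sigma=\sum_{0\le j<J}\sqrt{a_j2^{-j}} .
\]
If $M\nmid k$ and $2^j$ is the largest power of two dividing $k$, set
\[
\pi(k)=k-2^j,\qquad
n_k=\min\big\{N,\ \big\lceil1024\,\Sigma\sqrt{a_j2^j}\,\big\rceil\big\}.
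\]
Choose $u$ so that $2\sqrt d\,\omega(u)\le\omega(\sqrt\epsilon/L)$ and
$\sqrt d\,Lu\le\sqrt\epsilon/16$. Run $\bar K=2\lceil16K\rceil$ iterations with
$\alpha_k=\eta/\|g^k\|$, where $\eta=\sqrt\epsilon/(4L)$; do not move if
$g^k=0$. Output $x^{\hat k}$, where $\hat k$ is uniform among the $\bar K/2$
indices with smallest $\|g^k\|$.

An increment with exponent $j$ spans a distance at most $2^j\eta$. In
Lemma~\ref{var}, it therefore contributes at most
$\epsilon\sqrt{a_j2^{-j}}/(256\Sigma)$. The exponents increase strictly along
$k,\pi(k),\pi(\pi(k)),\dots$ until a snapshot is reached, so
$\E\|e^k\|^2\le\epsilon/256$. By \eqref{bias}, the error
$\tilde e^k=g^k-\nabla f(x^k)$ satisfies $\E\|\tilde e^k\|^2\le\epsilon/64$.

Smoothness gives
$f(x^{k+1})\le f(x^k)-\eta\|g^k\|+\eta\|\tilde e^k\|+L\eta^2/2$. Summing, we
obtain on every run
\[
\|g^{\hat k}\|\le\frac2{\bar K}\sum_{k<\bar K}\|g^k\|
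\le\frac{\sqrt\epsilon}2+\frac2{\bar K}\sum_{k<\bar K}\|\tilde e^k\| .
\]
Also $\E\|\tilde e^{\hat k}\|^2\le(2/\bar K)\sum_k\E\|\tilde e^k\|^2
\le\epsilon/32$. Minkowski's inequality yields
\[
\big(\E\|\nabla f(x^{\hat k})\|^2\big)^{1/2}
\le\big(\tfrac12+\tfrac14+32^{-1/2}\big)\sqrt\epsilon<\sqrt\epsilon .
\]

The exponent $j$ occurs at most $\bar K2^{-j}$ times. The number of queries per
agent is thus at most
\[
2d\Big(1+\frac{\bar K}M\Big)+\frac{4d\bar K}N\big(2+1024\,\Sigma^2\big),
\qquad\text{where }\frac1M\le\frac2N+2\Xi .
\]
For $j<J$, \eqref{xi} gives $\min\{1,a_j/N\}\le2^j\Xi<1$. Each term of $\Sigma$
is therefore at most $\sqrt{N\Xi}$, and there are at most $\log_2N$ terms. For
a H\"older modulus they form a geometric progression with ratio $2^{\nu-1/2}$.
In both cases $\Sigma^2\le C\gamma N\Xi$, which proves (i).

\emph{Lower bound.} Take $S=1$ and $\mu=200\epsilon/\Delta\le L/2$. Both
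constructions have level at least $\Delta/100$, and a gap this large implies
$\|\nabla f\|^2\ge4\epsilon$. By Markov's inequality, Lemma~\ref{chain} applies
to any algorithm that reaches the goal.

Lemma~\ref{short} with $G=N$ has linear deviations and gives $\Omega(d)$.
Lemma~\ref{long} with $G=1$ and $b=K/200$ gives $\Omega(dK/N)$; if $b<C_*$,
this term is already $\mathcal O(d)$.

For the third term, let $h$ attain \eqref{xi}, and put
\[
r=h\sqrt\epsilon/L,\qquad b=K/(200h),\qquad
G=\lfloor Nh\Xi/(30C_*)^2\rfloor\le N .
\]
If $b<C_*$, then $K\Xi\le K/h\le C$. If $G=0$, then $K\Xi\le CK/N$. Both cases
are covered by the preceding bounds. Otherwise apply Lemma~\ref{long}. Since
$\mu b=L/h$, the average is $L$-smooth. At distance $s$, the gradients of
$f_i-f$ differ by at most
\[
30C_*\sqrt{G\epsilon}\,\min\{1,s/r\}\le\omega(r)\min\{1,s/r\}\le\omega(s),
\]
where the last step uses concavity and monotonicity. So Assumption~\ref{a1}
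holds, and Lemma~\ref{chain} gives $\Omega(dbG/N)=\Omega(dK\Xi)$. All chains
used have $B\le K$, and the largest of the three bounds proves (ii). \qed

\subsection{Proof of Theorem~\ref{t2}}\label{p2}
\emph{Upper bound.} Set
\[
\pi(k)=k-1,\qquad\alpha_k=\frac1{2L},\qquad M=\lceil\kappa\Lambda\rceil,\qquad
n_k=\min\big\{N,\lceil8\delta\sqrt N/L\rceil\big\}.
\]
Write $\rho=1-1/(2\kappa)$, $\Delta_k=\E f(x^k)-f^*$ and
$s_k=\E\|x^{k+1}-x^k\|^2$. Smoothness and the identity
$-2\langle a,g\rangle=\|g-a\|^2-\|a\|^2-\|g\|^2$ give
\[
f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{4L}
-\frac L2\|x^{k+1}-x^k\|^2+\frac{\|g^k-\nabla f(x^k)\|^2}{4L}.
\]
By gradient dominance, Lemma~\ref{var} and \eqref{bias}, for $0\le k<M$,
\[
\Delta_{k+1}\le\rho\Delta_k-\frac L2s_k
+\frac{\delta}{8\sqrt N}\sum_{j<k}s_j+\varsigma,\qquad
\varsigma=\frac{du^2(L^2+8M\delta^2)}{2L}.
\]
Since $\rho^{-1}\le\min\{2,e^{1/\kappa}\}$,
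\[
\sum_{k=1}^{M-1}\rho^{-k-1}\le4\kappa\big(\rho^{-(M-1)}-1\big)
\le4\kappa(e^\Lambda-1)=\frac{4L\sqrt N}{\delta}.
\]
Multiply the recursion by $\rho^{-k-1}$ and sum over $k<n$, where $n\le M$.
Every $s_j$ has a nonpositive total coefficient, so
\[
\Delta_n\le\rho^n\Delta_0+2\kappa\varsigma(1-\rho^n).
\]
The same argument applies from each snapshot, so this holds for all $n$. Choose
$u$ with $2\kappa\varsigma\le\epsilon/2$, and output $x^n$ for
$n=\lceil2\kappa\ln(2\Delta/\epsilon)\rceil$. The number of queries per agent
is at most
\[
2d\Big(1+\frac nM\Big)
+4dn\min\Big\{1,\frac1N+\frac{8\delta}{L\sqrt N}\Big\}=\mathcal O(Q),
\]
because $M\ge\max\{1,\kappa\Lambda\}$ and $\delta/(\mu\sqrt N)\le1/\Lambda$.

\emph{Lower bound.} Fix $0<b\le\kappa$. Use Lemma~\ref{long} if $b\ge C_*$, and
Lemma~\ref{short} with parameter $\min\{b,1\}$ otherwise. Take the largest $S$
for which the stated level is at least $4\epsilon$. In both cases $f$ is
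$L$-smooth, $B\le\kappa$, and
\[
SB\ge c\Big(1+\frac{\ell}{\ln(1+1/b)}\Big).
\]
First take $G=N$ and $b=\min\{\kappa,\delta/(\mu\sqrt N)\}$. Then
Assumption~\ref{a2} holds. Markov's inequality and Lemma~\ref{chain} give
$\Omega(d+d\ell\min\{\kappa,1/\Lambda\})$. Next take $G=1$ and $b=\kappa$, so
that $f_i=f$. This gives $\Omega(d\kappa\ell/N)$. \qed

\subsection{Proof of Corollary~\ref{cor}}
A snapshot takes $\lceil2d/q\rceil$ rounds, and any other iteration takes at
most $5+4n_kd/(Nq)$. Summing proves the upper bounds. Conversely, the number of
rounds is at least the number of queries per agent divided by $q$. The second
part of Lemma~\ref{chain}, applied to the chains with $G=1$ above, gives
$\Omega(\kappa\ell)$ and $\Omega(K)$. For $K<200C_*$, use the chain of
Lemma~\ref{short} instead. \qed

\section{Conclusion}
We have related the query complexity of distributed zeroth-order optimization
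to the regularity of the differences between the local objectives. The bounds
match for every H\"older exponent except $1/2$, and for Lipschitz heterogeneity
under gradient dominance. A factor $\mathcal O(\ln^2(2N))$ remains at the
exponent $1/2$ and for general moduli. We have not treated dimensions below the
logarithmic thresholds, noisy values, or implementations that use only gossip
averaging.

\appendix
\section{Auxiliary Lemmas}
\begin{lemma}\label{gauss}
Let $v$ be Gaussian in $\R^m$ with any mean and covariance $V/m$, where
$0\preceq V\preceq I$ and $\operatorname{tr}V\ge3m/4$. Then
$\Pr(\|v-a\|\le1/2)\le e^{-m/8}$ for every $a$. If $z\sim\mathcal N(0,I/m)$,
then $\Pr(\|z\|>2)\le e^{-m/8}$.
\end{lemma}
\begin{proof}
Since $1+s\ge2^s$ on $[0,1]$, we have
$\E e^{-m\|v-a\|^2/2}\le\det(I+V)^{-1/2}\le2^{-3m/8}\le e^{-m/4}$. Also
$\E e^{m\|z\|^2/4}=2^{m/2}$. Apply Markov's inequality to each.
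\end{proof}

Let $\vartheta(s)=3s^2-2s^3$ on $[0,1]$, extended by $0$ on the left and $1$ on
the right. Then $0\le\vartheta'\le3/2$. If $\vartheta(s)\le3/4$, then
$s\le0.7$ and $\vartheta'(s)\ge\vartheta(s)$. The cutoff
$\chi(\xi)=1-\vartheta(4\|\xi\|-7)$ equals $1$ for $\|\xi\|\le7/4$ and $0$ for
$\|\xi\|\ge2$. We write $x=(t,y)\in\R\times\R^m$.

\section{Proof of Lemma~\ref{var}}\label{avar}
Each $I_l$ is a uniformly random $n$-subset of $[N]$. A sample mean without
replacement is unbiased and is exact for $n=N$. Its variance is at most the
population variance divided by $n$. Hence
$\E\mathcal D_n(x,x')=\fd f(x)-\fd f(x')$. Summing over coordinates and using
\eqref{bias}, the total variance is at most
\[
\frac1{nN}\sum_i\|\fd(f_i-f)(x)-\fd(f_i-f)(x')\|^2
\le\frac{(\omega(\|x-x'\|)+2\sqrt d\,\omega(u))^2}n .
\]
The vectors $x^k$, $x^{\pi(k)}$ and $e^{\pi(k)}$ are determined before the
sampling in iteration $k$. Thus $e^k-e^{\pi(k)}$ has conditional mean zero, and
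the cross term vanishes. \qed

\section{Proof of Lemma~\ref{chain}}\label{achain}
Draw all $z^k_g$ independently from $\mathcal N(0,I/m)$, and build the instance
after replacing each inadmissible secret by zero. For the first claim, a
\emph{request} is one query, $R=\lceil Gm/4\rceil$ and $q=1$. For the second, a
request is one round and $R=1$. The output is a last request, which is not
answered.

We follow the run with a pointer $k$, initially $1$. Each request is tested at
$k$. If one of its points does not miss, we call the current epoch \emph{lost},
move the pointer to the start of the next epoch, and test the same request
again. Otherwise the request is answered, and its answers obey \eqref{miss}.
After $R$ answered requests at $k$, the pointer advances by one. This
bookkeeping ends when $k>SB$ and does not affect the algorithm.

Fix an epoch. Condition on the seed and on the secrets of earlier epochs. These
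determine the run until the pointer enters the epoch, including the pending
request. From that moment, consider an ideal run that ignores the tests and
always answers by the formula in \eqref{miss}, using the unreplaced current
share. If all secrets of the epoch are admissible, the two runs agree until the
first failed test.

In the ideal run, a request at pointer $k$ is determined by the seed, the
earlier secrets, and at most $Gm/4$ adaptively chosen linear measurements of
$z^k$. Each measurement involves a single block $z^k_g$. By successive Gaussian
conditioning, given these data the blocks are independent Gaussians with
covariances $\Pi_g/m$. Here the $\Pi_g$ are orthogonal projections of total
rank at least $3Gm/4$. Thus $v^k$ satisfies Lemma~\ref{gauss} with
$V=G^{-1}\sum_g\Pi_g$, which handles a point with $k'=k$. For $k'>k$, condition
instead on the seed and all secrets before $k'$; then $v^{k'}$ has $V=I$. In
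either case $a$ is fixed by the conditioning, so the point fails to miss with
probability at most $e^{-m/8}$.

The ideal run tests at most $BNmq$ points in the epoch. Including the
probability of an inadmissible secret, the epoch is lost with probability at
most $B(N+1+Nmq)e^{-m/8}\le1/8$.

By Markov's inequality, at most $S/2$ epochs are lost with probability at least
$3/4$. With probability at least $3/4$, the output has gap below $\lambda$. It
then misses at no index, so the pointer passes $SB$. With probability at least
$1/2$ both events occur, and at least $S/2$ epochs each contain $BR$ answered
requests. The expected number of requests is therefore at least $SBR/4$ on some
instance. \qed

\section{Proof of Lemma~\ref{short}}\label{ashort}
Let $\theta=\theta_0b$, $r_k=\theta^{k-1}\sqrt{\Delta/(100\mu)}$, $c_1=0$ and
$c_{k+1}=c_k+4r_kv^k$. Put $\chi_1=1$, and
$\chi_k(y)=\chi((y-c_k)/r_{k-1})$ for $k\ge2$. Define
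\[
f_i(t,y)=\frac{3\mu}2\Big[\frac{\|y\|^2}2
-\sum_{k=1}^S4r_k\chi_k(y)\langle v^k_i,y-c_k\rangle\Big].
\]
The balls $\Ball_k=\Ball(c_{k+1},2r_k)$ satisfy
$\Ball_k\subset\Ball(c_k,r_{k-1})\subset\Ball_{k-1}$ for $k\ge2$. The first
term of the sum is linear. For $k\ge2$, the Hessian of term $k$ has norm at
most $C\theta\|v^k_i\|$ and vanishes outside the annulus
$r_{k-1}<\|y-c_k\|<2r_{k-1}$. These annuli are disjoint. The same estimate
applies with $v^k$ or $v^k_i-v^k$ in place of $v^k_i$. For small $\theta_0$, it
follows that $f$ is $2\mu$-smooth and $\mu$-strongly convex in $y$, and that
$f_i-f$ is $\mu b\sqrt G$-smooth.

All cutoffs equal $1$ near $c_{S+1}$, so this point minimizes $f$. As
$\|c_{S+1}\|\le10r_1$, the initial gap is at most $100\mu r_1^2=\Delta$.

Take $k'=k$ and $a=(y-c_k)/(4r_k)$. A miss means $y\notin\Ball_k$. All terms
after $k$ then vanish, which gives the affine formula in \eqref{miss}. Moreover
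$y\notin\Ball_S$, so the gap is at least
$2\mu r_S^2=\Delta\theta^{2(S-1)}/50$. \qed

\section{Proof of Lemma~\ref{long}}\label{along}
We treat $t$ as time. We first build a function $F$ that decreases in time
inside a hidden tube and increases outside it. Its gradient stays away from
zero once we add signals that point toward the tube. We then square $F$ to
obtain gradient dominance. Fix an integer $J\ge1$.

\subsection{Walls and Moves}
A \emph{wall} with center $c$, radius $r$ and height $D$ is the function $Dw$,
where $w(y)=\vartheta(\|y-c\|/r-1)$. It vanishes on its \emph{core}
$\Ball(c,r)$ and equals $D$ outside its \emph{ball} $\Ball(c,2r)$. We have
\begin{equation}\label{wall}
w(y)\le3/4\quad\Longrightarrow\quad
\|y-c\|\le1.7r\ \text{ and }\ \|\nabla w(y)\|\ge w(y)/r .
\end{equation}

At each time there is a stack of walls at positions $0,1,\dots$, and the ball
of each lies in the core of its predecessor. Wall $0$ has center $0$. Every
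other wall carries a label $k$. Between moves, the wall at position $j$ has
radius $R_j=10^{-j}$, and for $j\ge1$ its center is its predecessor's center
plus $4R_jv^k$. \emph{At rest}, the innermost height grows at rate $2$ and
nothing else changes. There are two moves; $t_0$ denotes the starting time.

A \emph{push} acts on the innermost wall $(c,r,D)$, lasts $90r$, and uses the
next unused secret $k$. It adds a wall with label $k$, radius $r'=r/10$, center
$c'=c+4r'v^k$ and initial height $D'=0$. With $\sigma=(t-t_0)/(30r)\in[0,3]$,
the heights evolve by
\[
\dot D'=2\vartheta(\sigma-1),\qquad\dot D=2-\dot D' .
\]
Thus $D'=30r$ at $\sigma=2$ and $D'=90r$ at $\sigma=3$. The \emph{signal} of
the push is
\[
P_k(x;v)=r\big(\vartheta(\sigma)-\vartheta(\sigma-2)\big)\chi(\xi)
\Big(\frac12+\frac{\|\xi\|^2}2-\frac25\langle v,\xi\rangle\Big),
\qquad\xi=\frac{y-c}r .
\]
It vanishes outside the push and outside $\Ball(c,2r)$. For $v=v^k$ it takes
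values in $[0,5r]$ and has $|\partial_tP_k|\le1/4$.

A \emph{pop} acts on the two innermost walls $(c,r,D)$ and $(c',r/10,D')$ and
lasts $90r$. Let $\sigma=(t-t_0)/(45r)\in[0,2]$. For $\sigma\le1$, their
heights are
\[
D(1-\vartheta(\sigma))\qquad\text{and}\qquad D'+D\vartheta(\sigma)+2(t-t_0).
\]
The outer of the two is then deleted. For $\sigma\ge1$, the survivor keeps its
label $k$ and grows in height at rate $2$. Its center and radius are
interpolated with weight $\vartheta(\sigma-1)$ from $(c',r/10)$ to
$(c''+4rv^k,r)$, where $c''$ is the center of its new predecessor. Both end
balls lie in $\Ball(c'',10r)$, so the nesting persists.

These rules have three immediate consequences.
\begin{itemize}
\item The total height always grows at rate $2$. Heights, radii and labels do
not depend on the secrets.
\item Labels increase inward, and the innermost wall has the most recent label.
\item A wall with label $k$ and current radius $\tilde r$ has center
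$\tilde c+4\tilde rv^k$, where $\tilde c$ depends only on $t$ and on earlier
keys.
\end{itemize}

\subsection{The Schedule}
Let $\mathsf W_0$ be a push followed by a pop. Let $\mathsf W_h$ be a push,
then $100$ copies of $\mathsf W_{h-1}$, then a pop. By induction, if
$\mathsf W_h$ starts with innermost position $j$, it lasts
$20(10^{h+1}-1)R_j$ and contains between $100^h$ and $2\cdot100^h$ pushes.

Epoch $s\in[S]$ consists of a push, which opens position $s$, followed by
$\mathsf W_J$. It uses $B\in[100^J,3\cdot100^J]$ secrets and lasts
\[
\tau_s=(200\cdot10^J+880)R_s .
\]
We define $\tau_0$ by the same formula. The epochs fill $[0,T_0]$, and the
stack is at rest at all other times. Put $T=T_0+\tau_S$ and $T'=T_0+2\tau_S$.
Give wall $0$ the height $20T'+2t$ for $t\le0$, and define
\[
F(t,y)=T-t+\sum_jD_j(t)w_j(t,y).
\]
Walls enter and leave with zero height and zero rate, and all rates match at
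the junctions. Hence $\nabla F$ is locally Lipschitz.

For a position $j$, let $s$ be the minimum of $j$ and the current epoch. The
current epoch is taken to be $0$ for $t<0$ and $S$ for $t>T_0$. Then
$j\le s+J+1$, and for $-5T'\le t\le T_0$,
\begin{equation}\label{height}
D_j\le C\,10^{J+s-j}R_j .
\end{equation}
This is clear for $j=0$. For $j\ge1$, between moves, $D_j$ is at most twice the
time since position $j$ was opened. If $j>s$, that time is at most the duration
of $\mathsf W_{J+s-j+1}$ started at $j-1$. If $j=s$, the height stops changing
after the first push of epoch $s+1$. During a move, the bound persists with a
larger constant.

Consider the pop that ends $\mathsf W_h$ started at $j=s+J-h$. At its start,
$D'=40(10^{h+1}-1)R_j-270R_j\ge90\cdot10^hR_j$. With \eqref{height}, every pop
therefore starts with
\begin{equation}\label{ratio}
D'\ge r\qquad\text{and}\qquad D\le CD' .
\end{equation}

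\subsection{The Gradient Stays Away from Zero}
Let $P=\sum_kP_k(\cdot\,;v^k)$. We claim that
\begin{equation}\label{slope}
\|\nabla F+\beta\nabla P\|\ge c\beta
\qquad\text{for }t\ge-5T',\quad0<\beta\le1 .
\end{equation}
Write this vector as $(g_t,g_y)$. Outside pushes it equals $\nabla F$.

\emph{Rest, or second half of a pop.} The innermost wall $Dw$ has height at
least its radius, and $g_t=2w-1+D\,\partial_tw$. During a pop, the speed of the
center plus twice that of the radius is at most $\frac32\cdot22r/(45r)<1$. So
$|D\,\partial_tw|\le D\|\nabla_yw\|\le\|g_y\|$. If $w\in[1/4,3/4]$, then
$\|g_y\|\ge1/4$ by \eqref{wall}. Otherwise $|g_t|+\|g_y\|\ge1/2$.

\emph{First half of a pop.} Let $w\le w'$ be the profiles of the outer and
inner walls, with initial heights $D$ and $D'$. Then
\[
g_t=-1+2w'+\frac{D\vartheta'(\sigma)}{45r}(w'-w).
\]
If $|g_t|<1/2$, then $w'<3/4$. Hence $w=0$ and $w'\ge(4+D/(15r))^{-1}$. By
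\eqref{wall} and \eqref{ratio}, $\|g_y\|\ge10D'w'/r\ge c$.

\emph{Push.} Let $\bar w=(1-\vartheta(\sigma-1))w+\vartheta(\sigma-1)w'$, so
that $g_t=2\bar w-1+\beta\,\partial_tP$. Suppose $|g_t|<1/4$. Then
$1/4<\bar w<3/4$, so $w<3/4$ and $w'>1/4$. In particular $\chi=1$ near this
point, $\|y-c'\|>r/10$, and
\[
g_y=D\nabla w+D'\nabla w'
+\beta\big(\vartheta(\sigma)-\vartheta(\sigma-2)\big)\frac{y-c'}r .
\]
The three terms have pairwise nonnegative inner products, because
$\nabla w\ne0$ implies $\|y-c\|>r\ge\|c'-c\|$. For $\sigma\le1$, we have
$\bar w=w$ and $D\ge r$, so the first term has norm at least $1/4$. For
$\sigma\ge2$, we have $\bar w=w'$, and the second term has norm at least $1/4$.
For $1\le\sigma\le2$, the third has norm at least $\beta/10$. This proves
\eqref{slope}.

\subsection{The Instance and Its Smoothness}
To control distant points, let
\[
E(t,y)=4(\varrho-T'),\qquad
\varrho=\big(t^2+(T'/2)^2(\|y\|-1)_+^2\big)^{1/2}.
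\]
Since $2\le T'\le C10^J$, differentiating $\varrho^2$ shows that on $\{E>0\}$,
\begin{equation}\label{Eb}
\|\nabla E\|\ge4,\qquad\|\nabla E\|^2+E\|\nabla^2E\|\le C100^J .
\end{equation}
We combine $F$ and $E$ through the piecewise quadratic $C^1$ function
\[
\Gamma(a,e)=\begin{cases}
a_+^2,&e\le0\text{ or }a\ge2e,\\
a^2+(2e-a)^2,&0<e\le a\le2e,\\
2e^2,&e>0\text{ and }a\le e .
\end{cases}
\]
Its partial derivatives satisfy $0\le\Gamma_1\le2a_+$ and
$0\le\Gamma_2\le4e_+$, and $\Gamma_1=0$ unless $a>e_+$. With
$\mathfrak m=\max\{a,e,0\}$,
\begin{equation}\label{Gb}
a_+^2\le\Gamma\le2\mathfrak m^2,\qquad\Gamma_1+\Gamma_2\ge2\mathfrak m .
\end{equation}
Let $s(k)$ be the epoch of $k$. The unscaled instance is
\[
f_i=\Gamma(F,E)+\sum_k\frac{\tau_{s(k)}}5\,P_k(\cdot\,;v^k_i).
\]
Since $P_k$ is affine in $v$, the average $f$ has the same form with $v^k$ in
place of $v^k_i$.

The derivatives of $F$ matter only on $U=\{F>E_+\}$. For $t\le-5T'$ we have
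$F\le11T'+|t|\le E$, so $t>-5T'$ on $U$. We show that
\begin{equation}\label{Fb}
\|\nabla F\|^2+F\|\nabla^2F\|\le C100^J\qquad\text{on }U .
\end{equation}
If $y$ lies in no ball, then $F-t$ is locally constant. Otherwise let $j$ be
the innermost position whose ball contains $y$, and let $s$ be as in
\eqref{height}. The walls before $j$ vanish at $y$. For $s\ge1$, the total
height from position $s$ inward is at most twice the time since epoch $s$
began. For $s=0$ it is $20T'+2t$. Hence $F\le C\tau_s+(t-T)_+$. Combining this
with $F>E\ge4(t-T')$ gives
\begin{equation}\label{Fval}
(t-T_0)_+\le C\tau_s,\qquad F\le C\tau_s .
\end{equation}
In particular, \eqref{height} holds for this wall even if $t>T_0$.

Near almost every such point, $F$ equals $T-t+D_jw_j$ plus the heights at
positions after $j$. If wall $j$ takes no part in a move, these heights sum to
an affine function of $t$. If it takes part, the duration of the move and the
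radii involved are within constant factors of $R_j$, and the heights involved
are at most $C10^{J+s-j}R_j$. Since $j\le s+J+1$, differentiating the formulas
for the moves gives in either case
\[
\|\nabla F\|\le C10^{J+s-j}\le C10^J,\qquad
\|\nabla^2F\|\le C10^{J+s-j}/R_j=C10^J/R_s .
\]
As $\tau_s\le C10^JR_s$, \eqref{Fb} follows. By the chain rule, \eqref{Eb} and
\eqref{Fb}, the function $\Gamma(F,E)$ is $C100^J$-smooth.

The signals occupy disjoint open time intervals, and a push in epoch $s$ has
$r\ge R_{s+J}$. The Hessian of $P_k(\cdot\,;v^k)$ has norm at most $C/r$. The
difference $P_k(\cdot\,;v^k_i)-P_k(\cdot\,;v^k)$ has gradient norm at most
$C\sqrt G$ and Hessian norm at most $C\sqrt G/r$. Therefore
\begin{equation}\label{sm}
\|\nabla^2f\|\le C100^J,\qquad\|\nabla^2(f_i-f)\|\le C100^J\sqrt G,\qquad
\|\nabla(f_i-f)\|\le CT\sqrt G .
\end{equation}

\subsection{Gradient Dominance}
We have $f\ge0$, with equality at the innermost center at time $T$. So $f^*=0$.

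On the support of any signal, $E<0$. Indeed, the first signal has
$t\le90\le T'/2$ and $\|y\|\le2$, while the others have $t\le T_0$ and
$\|y\|\le1$. For a signal in epoch $s$, the bound $F\ge T-t$ and \eqref{Fval}
give $\tau_s/10\le F\le C\tau_s$ on its support. As $r\le\tau_s$, \eqref{Gb}
now gives $f\le C\mathfrak m^2$ everywhere, where $\mathfrak m=\max\{F,E,0\}$.
It remains to prove $\|\nabla f\|\ge c\,\mathfrak m$.

On the support of a signal, $\nabla f=2F(\nabla F+\beta\nabla P)$ with
$\beta=\tau_s/(10F)\in[c,1]$, and \eqref{slope} applies.

Elsewhere, $\nabla f=g+g'$ with $g=\Gamma_1\nabla F$ and $g'=\Gamma_2\nabla E$.
By \eqref{slope}, \eqref{Eb} and \eqref{Gb}, $\|g\|+\|g'\|\ge c\,\mathfrak m$.
Both vectors are nonzero only if $0<E<F$, and we must rule out cancellation
there. Their $y$-components have nonnegative inner product: $g'_y=0$ for
$\|y\|\le1$, and both are nonnegative multiples of $y$ otherwise. Thus
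$\|g+g'\|\ge c(\|g\|+\|g'\|)$ follows from either of two conditions:
\begin{itemize}
\item[(a)] $\partial_tF\cdot\partial_tE\ge0$;
\item[(b)] $|\partial_tF|\le C\|\nabla_yF\|$ or $|\partial_tE|\le C\|\nabla_yE\|$.
\end{itemize}
Under (b), $\|g+g'\|$ controls the norm of one summand, and the triangle
inequality controls the other. There are three cases.
\begin{enumerate}
\item Let $-5T'<t\le0$. If $w_0\le1/2$, both time derivatives are nonpositive.
Otherwise $\|y\|>3/2$, so $\|\nabla_yE\|\ge c$, while $|\partial_tE|\le4$.
\item Let $t>0$ and $\|y\|>1$. Since $E>0$, either $\|y\|>2$ or the first push
is over. Then $\partial_tF=1$, and (a) holds.
\item Let $t>0$ and $\|y\|\le1$. Then $t>T'$, and $\partial_tF=2w-1$ for the
innermost wall $Dw$. If $w\ge1/2$, (a) holds. Otherwise $0<F=T-t+Dw$, where
$D\le4\tau_S+2(t-T)\le6(t-T)$. So $w>1/6$, and \eqref{wall} gives
$\|\nabla_yF\|\ge1/6$. Hence (b) holds.
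\end{enumerate}
Thus $f$ is $\mu_0$-gradient dominated for a universal $\mu_0>0$.

\subsection{The Chain Property and Scaling}
Fix $k$ and $x=(t,y)$. If no wall at time $t$ has a label at least $k$, then
$f_i(x)$ depends only on earlier secrets. Take $k'=k$ and $a=\psi=0$.

Otherwise let $k'$ be the smallest label at least $k$ in the stack. The wall
with the last label of an epoch is never deleted, so $k'$ is in the epoch of
$k$. Write the center of the wall labeled $k'$ as $\tilde c+4\tilde rv^{k'}$,
and put $a=(y-\tilde c)/(4\tilde r)$. A miss means that $y$ is outside its
ball. Every wall with label at least $k$ then equals its height, which does not
depend on the secrets. Every signal with index $k''>k$ vanishes at $x$, since
it is supported in the ball of the wall labeled $k''-1$. Signal $k$ is affine
in $v^k_i$ and otherwise involves only earlier keys. This proves the affine
formula in \eqref{miss}.

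A point that misses has $F\ge\tau_S$. For $t\le T_0$, this follows from
$F\ge T-t$. For $t>T_0$, the innermost wall is at full height, so
$F\ge T-t+2(t-T_0)\ge\tau_S$. Since $f(0)=T^2\le9\tau_1^2$, such a point has
$f\ge\tau_S^2\ge100^{-S}f(0)$.

Finally, replace $f_i(x)$ by $(\mu/\mu_0)\zeta^2f_i(x/\zeta)$, where
$(\mu/\mu_0)\zeta^2T^2=\Delta$. The new average is $\mu$-gradient dominated
with initial gap $\Delta$. For a universal $C_1\ge3$, the three bounds in
\eqref{sm} become $C_1\mu100^J$, $C_1\mu100^J\sqrt G$ and
$C_1\sqrt{G\mu\Delta}$. Set $C_*=100C_1$, and take the largest $J$ with
$C_1100^J\le b$. \qed

\begin{thebibliography}{99}\small
\bibitem{tang} Y.~Tang, J.~Zhang, and N.~Li, ``Distributed zero-order algorithms for nonconvex multiagent optimization,'' \emph{IEEE Trans. Control Netw. Syst.}, vol.~8, 2021.
\bibitem{mu} H.~Mu, Y.~Tang, J.~Song, and Z.~Li, ``Variance-reduced gradient estimator for nonconvex zeroth-order distributed optimization,'' arXiv:2409.19567.
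\bibitem{zivr} S.~Zhang and Y.~Tang, ``Distributed zeroth-order composite finite-sum optimization via incremental variance reduction,'' arXiv:2610.41615.
\bibitem{sarah} L.~M. Nguyen, J.~Liu, K.~Scheinberg, and M.~Tak\'a\v{c}, ``SARAH: A novel method for machine learning problems using stochastic recursive gradient,'' \emph{ICML}, 2017.
\bibitem{spider} C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' \emph{NeurIPS}, 2018.
\bibitem{page} Z.~Li, H.~Bao, X.~Zhang, and P.~Richt\'arik, ``PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization,'' \emph{ICML}, 2021.
\bibitem{luo} L.~Luo, Y.~Bai, L.~Chen, Y.~Liu, and H.~Ye, ``On the complexity of decentralized smooth nonconvex finite-sum optimization,'' arXiv:2210.13931.
\bibitem{bai} Y.~Bai, Y.~Liu, and L.~Luo, ``On the complexity of finite-sum smooth optimization under the Polyak--{\L}ojasiewicz condition,'' \emph{ICML}, 2024.
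\bibitem{perm} R.~Szlendak, A.~Tyurin, and P.~Richt\'arik, ``Permutation compressors for provably faster distributed nonconvex optimization,'' \emph{ICLR}, 2022.
\bibitem{tyurin} A.~Tyurin, L.~Sun, K.~Burlachenko, and P.~Richt\'arik, ``Sharper rates and flexible framework for nonconvex SGD with client and data sampling,'' \emph{TMLR}, 2023.
\bibitem{ji} K.~Ji, Z.~Wang, Y.~Zhou, and Y.~Liang, ``Improved zeroth-order variance reduced algorithms and analysis for nonconvex optimization,'' \emph{ICML}, 2019.
\bibitem{peng} Y.~Peng, Z.~Tang, and W.~Jia, ``Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness,'' arXiv:2609.00045.
\bibitem{carmon} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, ``Lower bounds for finding stationary points I,'' \emph{Math. Program.}, vol.~184, 2020.
\bibitem{yue} P.~Yue, C.~Fang, and Z.~Lin, ``On the lower bound of minimizing Polyak--{\L}ojasiewicz functions,'' \emph{COLT}, 2023.
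\bibitem{xia} Y.~Xia and X.-T. Yuan, ``On global joint lower bounds in zeroth-order nonconvex optimization,'' arXiv:2610.19652.
\bibitem{ou} W.~Ou, A.~Paudice, and X.~Wang, ``Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization,'' arXiv:2612.42959.
\bibitem{zls} H.~Zhou, C.~Liu, and T.~Suzuki, ``Gradient descent is optimal for nonconvex optimization when $d\ge7$,'' arXiv:2612.39689.
\bibitem{adaptive} H.~Zhou, A.~Han, A.~Takeda, and M.~Sugiyama, ``The adaptive complexity of finding a stationary point,'' arXiv:2505.09045.
\bibitem{heinrich} S.~Heinrich and E.~Sindambiwe, ``Monte Carlo complexity of parametric integration,'' \emph{J. Complexity}, vol.~15, 1999.
\bibitem{snvrg} D.~Zhou, P.~Xu, and Q.~Gu, ``Stochastic nested variance reduction for nonconvex optimization,'' arXiv:1806.07811.
\bibitem{asi} H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar, ``Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry,'' \emph{ICML}, 2021.
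\bibitem{vavasis} S.~A. Vavasis, ``Black-box complexity of local minimization,'' \emph{SIAM J. Optim.}, vol.~3, 1993.
\end{thebibliography}
\end{document}
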